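# Planning while Learning by Sorting

Claude

*Autonomous unpublished manuscript*

## Abstract

Safra and Tennenholtz showed that an agent facing polynomially many possible environments, with polynomially many states, has a short and efficiently verifiable plan whenever it has a plan at all. They also showed that deciding whether it has one is NP-hard.

We give a simpler proof of this classification. Sort the environments by the runs that a successful plan produces in them. The environments consistent with the agent's experience then always form an interval, and there are few intervals. No plan has to be shortened, and no learning steps have to be counted. Hardness follows by attaching a counter to an instance of Set Cover.

## 1. Introduction

Imagine that you are lost in a town, holding a stack of maps of which exactly one is correct. Every street you walk down may discredit some of them. It seems that you must be prepared for any subset of the stack to survive, and so for exponentially many situations. Had the stack been arranged suitably, however, two bookmarks would have been enough: the surviving maps would always be those between the bookmarks.

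This is an instance of *Planning while Learning* (Safra & Tennenholtz, 1994), in which an agent must reach a goal under each of a list of possible behaviors of its environment. The main result of that paper says that the task is tractable off-line (its Theorems 4.3 and 4.4) and intractable on-line (its Theorem 5.1). We prove all three statements in full.

Our main simplification concerns the positive half. The earlier arguments known to us first bound the depth of a plan and then bound its width. We need neither step, because a suitable arrangement of the stack always exists: in a dictionary, the words with a given prefix are consecutive. For the negative half a short reduction is already in the literature, and our gain over it is small.

Sections 2 and 3 give the definitions. Section 4 proves the positive half and Section 5 the negative half. Section 6 treats changing behaviors and several agents. Section 7 compares the proofs with earlier ones and credits their ingredients.

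## 2. The Basic Framework

We use the model of Safra and Tennenholtz, with the goal included in the system.

**Definition 2.1:** A *system* consists of a finite set $Q$ of observable states, a finite set $\mathcal A$ of actions, an initial state $q_0$, a goal $g\subseteq Q$, and a set $\gamma$ of $s\ge 1$ possible *behaviors* $E:Q\times\mathcal A\to Q$.

One behavior governs the whole interaction. The agent sees the states, but is not told which behavior this is.

**Definition 2.2:** A *history* is a word $h=q_0a_1q_1\cdots a_\ell q_\ell$ of alternating states and actions, and its length is $|h|=\ell$. A *plan* $P$ assigns actions to histories. Its *run* under $E$ starts with $q_0$ and repeatedly extends the current history $h$, ending in $q$, by $a=P(h)$ and $E(q,a)$. The run ends upon reaching $g$. The plan is *satisfactory* if all $s$ runs reach $g$, and its *depth* is then the length of the longest run. It is *efficient* if its depth is polynomially bounded in the size of the system's representation.

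A plan may be undefined on some histories. A run that meets such a history before reaching $g$ fails.

## 3. A Computational Study

### 3.1 Representations

"Polynomial" always refers to the size of the system's representation. A system is *quasi-moderate* if $s$ is polynomial, and *moderate* if $|Q|$ is polynomial as well.

As in the original paper, the representation must allow runs to be simulated. That is, states and actions have names of polynomial length, and in polynomial time one can list the behaviors, evaluate $E(q,a)$, and test membership in $g$.

### 3.2 Computational Categories

Finding a plan of a given kind is *off-line tractable* if, whenever such a plan exists, one can be written in polynomial space, in a format for which satisfactoriness can be checked in polynomial time. It is *on-line tractable* if the plan can also be computed in polynomial time.

## 4. Off-Line Tractability

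A *position* is a pair $(q,K)$, where $q$ is the current state and $K\subseteq\gamma$ is the nonempty set of behaviors that are still possible. The *outcomes* of an action $a$ at $(q,K)$ are the positions
$$\bigl(q',\ \{E\in K : E(q,a)=q'\}\bigr),$$
one for each $q'$ that makes the set nonempty. The agent starts at $(q_0,\gamma)$, and after each action it moves to the outcome that matches the state it observes.

Given an order on $\gamma$, call $(q,K)$ an *interval position* if the members of $K$ are consecutive. Such a $K$ is named by its two endpoints, so each state has at most $s^2$ interval positions.

A *table* consists of an order on $\gamma$ and an assignment of actions to some interval positions. It describes the plan "take the action listed for the current position." A table with $N$ entries is checked by simulating it for at most $N$ steps under each behavior. This suffices because, under a fixed behavior, a run that uses an entry twice cycles forever.

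Given an order and a set $R\subseteq Q$, we fill in a table by the usual *backward search*, confined to the interval positions whose state lies in $R$:

- Round 0 marks the positions whose state is in $g$.
- Each later round marks every unmarked position that has an action all of whose outcomes were marked in earlier rounds. It enters one such action in the table.

Every listed action leads to a position marked earlier. Hence, from a position marked by round $r$, the table reaches the goal within $r$ steps.

**Lemma 4.1:** *Let $P$ be a satisfactory plan of depth $d$ whose runs stay in $R$. Order the behaviors lexicographically by their runs under $P$, breaking ties arbitrarily. Then the backward search yields a satisfactory table of depth at most $d$, with at most $|R|s^2$ entries.*

**Proof:** Let $h$ be a history that is a prefix of some run, and let $q$ be its last state. The set $K_h$ of behaviors whose runs begin with $h$ is an interval, since the order is lexicographic. So $p_h=(q,K_h)$ is among the positions searched.

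We show, for longer histories first, that $p_h$ is marked by round $d-|h|$. If $q\in g$, it is marked in round 0. Otherwise, the run of each $E\in K_h$ continues with $a=P(h)$ and $E(q,a)$. The outcomes of $a$ at $p_h$ are therefore positions $p_{haq'}$, all marked by round $d-|h|-1$, and the claim follows.

In particular, $p_{q_0}=(q_0,\gamma)$ is marked by round $d$. ∎

The size of the table does not depend on $d$, which may be arbitrarily large. Both tractability theorems now follow by choosing $R$.

**Theorem 4.2:** *For moderate systems, finding a satisfactory plan is off-line tractable.*

**Proof:** Take $R=Q$. ∎

**Theorem 4.3:** *For quasi-moderate systems, finding an efficient satisfactory plan is off-line tractable.*

**Proof:** Take for $R$ the at most $s(d+1)$ states on the runs of a satisfactory plan of polynomial depth $d$. The table has polynomial size and depth at most $d$. ∎

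The proof gives more than these statements require. In a moderate system with polynomially many actions, the search with $R=Q$ runs in polynomial time, since it can stop as soon as a round marks nothing. An off-line designer therefore need not supply any actions. It is enough to supply an order of the behaviors, which takes $O(s\log s)$ bits however many states there are, and the plan can be computed from it.

## 5. On-Line Intractability

Think of a doctor who has time to try $k$ treatments, each of which cures a known set of diseases. To be sure of success, she needs $k$ treatments that together cure every disease the patient might have.

This is Set Cover: given a nonempty finite set $U$, a family $\mathcal F$ of its subsets, and an integer $1\le k\le|\mathcal F|$, decide whether $U$ is a union of at most $k$ members of $\mathcal F$. The problem is NP-complete (Karp, 1972). This is the only outside result we use.

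**Theorem 5.1:** *It is NP-hard to decide whether a moderate system has a satisfactory plan. The same holds for efficient satisfactory plans.*

**Proof:** Take the states $0,1,\dots,k$ and a goal state $\ast$. The initial state is $k$, and no action leaves $0$ or $\ast$. The actions are the sets $A\in\mathcal F$. Each $u\in U$ gives a behavior, defined for $1\le i\le k$ by
$$E_u(i,A)=\begin{cases}\ast & \text{if } u\in A,\\ i-1 & \text{otherwise.}\end{cases}$$
This system is moderate and can be written out in polynomial time.

Until it succeeds, the agent sees the same countdown under every behavior. A plan thus amounts to the list of at most $k$ sets that it tries before the count reaches 0, and every such list gives a plan. The plan succeeds under $E_u$ exactly when one of these sets contains $u$. So it is satisfactory exactly when the list covers $U$. Its depth is then at most $k$, so it is also efficient. ∎

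Together with Theorem 4.2, this shows that plan existence in moderate systems is NP-complete. Unless $\mathrm P=\mathrm{NP}$, planning is not on-line tractable for moderate systems, nor for the larger quasi-moderate class.

## 6. Extending the Framework

Safra and Tennenholtz also extend Theorem 4.3 in two directions (their Theorems 6.1 and 6.4). These extensions are not needed above, but one short argument covers both. It uses their idea of listing the histories that occur, and omits the auxiliary system with which they encode unknown goals.

There are now a constant number of agents, each seeing only its own states and actions. A known polynomial-time function maps the agents' states, their actions and the current behavior to new states and a new behavior. There are polynomially many possible initial behaviors, and each agent has polynomially many possible initial states and goals. An agent whose plan has ended takes a fixed default action.

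A *multi-agent plan* gives each agent a set of plans. It is *satisfactory* if each goal of each agent is achieved by some plan in that agent's set, for all initial states and behaviors, and whichever plans the others select from their sets. It is *efficient* if all its plans end within a polynomial number $d$ of steps. A single agent facing a changing behavior is a special case.

**Theorem 6.1:** *In this setting, finding an efficient satisfactory multi-agent plan is off-line tractable.*

**Proof:** For each agent and each of its goals, keep one plan that achieves that goal. A *scenario* specifies the initial behavior, and an initial state and a goal for every agent. There are polynomially many scenarios, and each determines one joint run of $d$ steps. Restrict every retained plan to the histories it meets in these runs. This leaves the runs unchanged and produces lists of polynomial size. Such lists, given with $d$ in unary, are checked by replaying every scenario for $d$ steps. ∎

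## 7. Related Work

The closest proof of Theorem 4.2 is the original one (Safra & Tennenholtz, 1994), which has three steps:

1. Repeatedly cut out of the plan any stretch that returns to a state without yielding information.
2. Observe that knowledge can increase at most $s$ times, so that the shortened plan has depth at most $s|Q|$.
3. Bound the number of histories that occur at each depth, and list them.

The first step is the delicate one, since a cut made on one run also changes every run that shares that stretch. Lemma 4.1 replaces all three steps with one sort and one induction. The given plan is never modified, and the size bound is just the number of intervals times the number of states.

Later work keeps the division into depth and width. Bonet (2009, Theorem 3), building on Littman (1996), obtains polynomial policies for deterministic POMDPs of polynomial diameter. He bounds depth through the diameter and the shrinking of belief supports, and width through antichains of beliefs. Bovy, Probine, Suilen, Topcu and Jansen (2026) prove NP-completeness for deterministic multi-environment POMDPs. Their horizon is given in unary, so the depth bound is part of the input. Both models are more general than ours.

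The ingredients of Section 4 are classical. Positions that carry a knowledge set are familiar from games of incomplete information (Reif, 1984), and the backward search is the standard solution of a reachability game. It is folklore that the leaves of a tree can be ordered so that every subtree occupies an interval. Dynamic programming over the intervals of a given order underlies optimal alphabetic codes and search trees (Gilbert & Moore, 1959; Knuth, 1971). Our contribution is to use the order of the behaviors as the certificate for a plan, which we have not seen done before.

The original proof of Theorem 5.1 reduces from 3-SAT in two phases. The agent first selects an assignment, and then selects one of seven local assignments for each clause, with one behavior per literal enforcing consistency. The simplest earlier reduction we know hides a clause from the agent, who sets the variables in turn and succeeds on satisfying that clause. It appears in Bonet (2009, Theorem 4), who credits Mundhenk, Goldsmith, Lusena and Allender (2000). Van der Vegt, Jansen and Junges (2023) use it with one environment per clause.

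Our reduction rests on the same principle, that the agent learns nothing useful before it succeeds. It dispenses with variables and signs, and the states only count attempts. The clause reduction, for its part, needs only two actions. A counter of guesses also appears in the memory lower bound of van der Vegt et al. (their Theorem 4), and covering problems are a standard source of hardness for decision trees (Hyafil & Rivest, 1976). We claim no new technique in Section 5.

## 8. Conclusions

The classification of Planning while Learning follows from two observations. Plans are short because the behaviors can be sorted so that the agent's knowledge is always an interval. Plans are hard to find because succeeding within $k$ attempts is Set Cover.

The first observation also locates the difficulty. In a moderate system whose actions are listed, once the behaviors have been put in the right order, the rest of the planning takes polynomial time.
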